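# A Quadratic Lower Bound for the Correlated Pseudo-Marginal Method with Indicator Weights and Unsorted Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlated pseudo-marginal method reduces the number $N$ of particles needed for $T$ observations by driving successive particle filters with nearly the same random numbers. For state-space models it sorts the particles before resampling, at a price that grows with the state dimension. We ask whether the sort can be avoided.

We consider strongly mixing models with indicator weights and a scalar parameter that perturbs these weights at first order. Suppose that no value of the state noise carries more than a fraction $\varepsilon$ of the surviving states through the next observation. If $\varepsilon<1/2$, we show that the two filters decouple under every implementation of multinomial resampling that draws each ancestor from its own random input and ignores the particle positions. The same holds for unsorted stratified and systematic resampling. When the posterior has variance of order $1/T$ and bounded kurtosis, an effective sample then costs at least a multiple of $T^2$, for every non-negative autoregressive correlation, proposal and $N$. The uncorrelated algorithm already attains this order. An example shows that the threshold $1/2$ for decoupling is sharp.

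**Keywords:** Correlated random numbers; Correlated sampling; Hellinger affinity; Integrated autocorrelation time; Particle filter; Resampling; State-space model.

## 1 Introduction

Let $\pi(\theta)\propto p(y\mid\theta)p(\theta)$ be the posterior density of a state-space model with $T$ observations. The pseudo-marginal (PM) algorithm samples from $\pi$ by running a particle filter at each proposed parameter and using its likelihood estimate in a Metropolis–Hastings ratio [1, 2]. It needs $N$ of order $T$ particles, so an effective sample costs order $T^2$.

The correlated pseudo-marginal (CPM) method of Deligiannidis, Doucet and Pitt [8], proposed independently in [6], correlates the random inputs of successive estimates. For random effects models, [8] proves that the error in the loglikelihood ratio stays of order one with $N=o(T)$. For state-space models, it sorts the particles along a Hilbert curve, following [10], to moderate the discontinuities of resampling. Its experiments indicate that $N$ must then grow like $T^{k/(k+1)}$ in state dimension $k$.

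It is tempting to remove the sort, and with it the dependence on $k$. Discontinuity alone does not forbid this. Resampling can be implemented so that a parameter change of size $\Delta$ directly alters only a fraction of order $\Delta$ of the ancestors. If these alterations did not multiply, they would contribute a variance of order $T\Delta/N$. For $\Delta=T^{-1/2}$, about $\sqrt T$ particles would then suffice in any dimension.

We show that, in a class of models with indicator weights, the alterations multiply for every multinomial implementation that ignores the positions. The class is defined by three conditions: strong mixing, first-order dependence of the weights on a scalar parameter, and a bound $\varepsilon<1/2$ on how well the state noise alone can ensure survival. It contains models with strongly contracting dynamics. For these models we obtain the following results.

- The Hellinger affinity of the two likelihood estimators is exponentially small in $T/N$ once $\Delta\ge N^{-2}$. For unsorted stratified and systematic resampling, the same holds once $\Delta\ge N^{-1}$.
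- If the posterior has variance of order $1/T$ and bounded kurtosis, no choice of $N$, proposal or non-negative autoregressive correlation brings the cost below order $T^2$.
- If the posterior and the proposal have the usual scale $T^{-1/2}$ and $N=o(T)$, the acceptance rate vanishes for *every* reversible update of the random inputs.

We also give an example showing that the affinity bound fails for every $\varepsilon>1/2$, and that it fails for $\varepsilon<1/2$ if sorting is allowed.

The threshold comes from a constraint built into CPM: each filter must select its ancestors without seeing the weights of the other. When as many particles gain weight as lose it, this doubles the number of disagreements relative to a maximal coupling. The factor two is known for the worst pair of weight vectors [3]. We prove that it applies to all but an exponentially small fraction of nearby pairs, which allows us to follow it through the generations of a filter.

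Section 2 describes the algorithms and related work. Section 3 states the affinity bound, and Section 4 derives the lower bounds for the chain. Section 5 gives examples, and Section 6 discusses the scope of the results. The Supplementary Material contains all proofs.

## 2 Correlated pseudo-marginal schemes without sorting

### 2.1 The algorithm

Let $\Theta\subset\mathbb R$ be an interval. Let $\widehat p(y\mid\theta,U)$ be a non-negative unbiased likelihood estimator, where $U$ has a standard multivariate normal law $m$. Put
$$W_\theta(u)=\frac{\widehat p(y\mid\theta,u)}{p(y\mid\theta)},\qquad \bar\pi(d\theta,du)=\pi(d\theta)W_\theta(u)m(du).$$
Given a proposal density $q$ and an $m$-reversible kernel $K$, the CPM chain proposes $\theta'\sim q(\theta,\cdot)$ and $U'\sim K(U,\cdot)$ independently. It accepts with probability
$$\min\left\{1,\frac{\pi(\theta')q(\theta',\theta)W_{\theta'}(U')}{\pi(\theta)q(\theta,\theta')W_\theta(U)}\right\}.$$
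The chain is reversible with respect to $\bar\pi$.

The usual kernel $K_\rho$ sets $U'=\rho U+\sqrt{1-\rho^2}\,\widetilde U$ with an independent $\widetilde U\sim m$. We allow any $\rho\in[0,1]$. The choice $\rho=0$ gives PM.

### 2.2 State-space models with indicator weights

The latent chain starts at $x_0$ and evolves as $X_t=\Xi_\theta(X_{t-1},U_t)$, where the $U_t$ are independent standard normal vectors. Its transition kernel is $f_\theta$. The observation density has the form
$$g_\theta(y_t\mid x)=c_t(\theta)\,\mathbb I\{x\in B_t^\theta\},\qquad c_t(\theta)>0.$$
Such weights arise from quantised or exact partial observations, from uniform observation noise, and in filters based on approximate Bayesian computation [14].

**Algorithm 1 (Bootstrap filter).** Set $X_{1,i}=\Xi_\theta(x_0,U_{1,i})$ for $i\in1{:}N$. For $t=1,\dots,T$:

1. Form the set of survivors $S_t=\{i:X_{t,i}\in B^\theta_t\}$. If it is empty, stop and return zero.
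2. If $t<T$, select ancestors $A_{t,1},\dots,A_{t,N}\in S_t$ and set $X_{t+1,i}=\Xi_\theta(X_{t,A_{t,i}},U_{t+1,i})$.

Return $\widehat p=\prod_{t=1}^Tc_t(\theta)|S_t|/N$.

We consider two kinds of resampling in step 2.

**(M) Blind multinomial resampling.** Here $A_{t,i}=\mathcal A_{t,\theta}(S_t,V_{t,i})$, where the $V_{t,i}$ are independent standard normal vectors of any dimension. The measurable map $\mathcal A_{t,\theta}$ is arbitrary, provided that $\mathcal A_{t,\theta}(S,V_{t,i})$ is uniform on $S$ for every non-empty $S$. It may depend on $N$, the model and the data.

This class includes inversion, inversion after sorting by weight, and the alias method. It also includes the *minimum-priority rule* $\mathcal A(S,v)=\arg\min_{j\in S}v^j$, known as MinHash [5], which is the Gumbel-max method for indicator weights.

**(S) Unsorted stratified or systematic resampling.** Let $\Phi$ be the standard normal distribution function and $w_{t,i}=\{i-1+\Phi(V_{t,i})\}/N$. Then $A_{t,i}$ is the $\lceil |S_t|w_{t,i}\rceil$-th smallest element of $S_t$. The standard normal variables $V_{t,1},\dots,V_{t,N}$ are independent for stratified resampling and equal for systematic resampling.

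In both cases, $U$ collects all the distinct normal inputs.

### 2.3 Discussion

The discontinuity of particle likelihoods under common random numbers is well known; see [17, 18]. Couplings designed to reduce its effect are studied in [12, 13, 20], and central limit theorems for coupled filters are given in [15]. Several of these couplings, including the maximal one, use the weights of both filters at once. They are therefore not of the form (M).

For maximally coupled resampling, [4, Section 4.3] bounds the variance of multilevel increments from below by considering the last resampling step. That bound is proportional to the discretisation step separating the two filters. A bound proportional to the perturbation is compatible with $N\approx\sqrt T$. To rule out $N=o(T)$, one must show that the perturbation is amplified. Variance bounds for CPM in terms of the joint law of successive estimates are given in [21].

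Selecting elements from two sets with shared randomness and no communication is called *correlated sampling*. Bavarian et al. [3] prove that the disagreement probability of MinHash is optimal in the worst case. A worst-case or average bound is not enough here. A scheme could concentrate its disagreements on rare configurations, and the filters could recouple between them.

## 3 Decoupling of the likelihood estimators

### 3.1 The affinity bound

The following assumptions are to hold for all $\theta,\theta'\in\Theta$, all states $x,x'$ and all relevant $t$.

**Assumption 1 (Mixing).** There are $a,\beta>0$ such that
$$f_\theta(x,\cdot)\ge a f_\theta(x',\cdot),\qquad \beta\le f_\theta(x,B^\theta_t)\le1-\beta .$$

**Assumption 2 (The parameter moves the weights).** There is $\gamma>0$ such that, for a standard normal input $U_1$,
$$\mathbb P\left[\mathbb I\{\Xi_\theta(x,U_1)\in B_t^\theta\}\ne\mathbb I\{\Xi_{\theta'}(x',U_1)\in B_t^{\theta'}\}\right]\ge\gamma|\theta-\theta'|.$$

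**Assumption 3 (The ancestor matters).** There is $\varepsilon\in(0,1)$ such that, for every input value $u$,
$$f_\theta\left(x,\{z\in B_t^\theta:\Xi_\theta(z,u)\in B^\theta_{t+1}\}\right)\le\varepsilon f_\theta(x,B_t^\theta).$$

Assumption 3 says that no single input carries more than a fraction $\varepsilon$ of the survivors through the next observation. It typically holds with small $\varepsilon$ when the observations are precise and an unobserved coordinate drives the observed one.

For $U\sim m$ and $U'\sim K_\rho(U,\cdot)$, define
$$\mathrm{Aff}_\rho(\theta,\theta')=\mathbb E\sqrt{W_\theta(U)W_{\theta'}(U')}\in[0,1].$$

**Theorem 1.** *Let Assumptions 1–3 hold with $\varepsilon<1/2$. There are $c,C>0$, depending only on $(a,\beta,\gamma,\varepsilon)$, such that the following bounds hold for all $T,N\ge1$, $\rho\in[0,1]$ and $\theta,\theta'\in\Theta$.*

1. *For every scheme of type (M),*
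$$\mathrm{Aff}_\rho(\theta,\theta')\le C\exp\left[-cT\min\{N^{-1},\,N|\theta-\theta'|\}\right].$$
2. *For the schemes of type (S),*
$$\mathrm{Aff}_\rho(\theta,\theta')\le C\exp\left[-cT\min\{N^{-1},\,|\theta-\theta'|\}\right].$$

The affinity equals $\mathbb E(e^{R/2})$, where $R=\log\{W_{\theta'}(U')/W_\theta(U)\}$ is the loglikelihood ratio error under $U\sim\bar\pi(\cdot\mid\theta)$. Hence $R\to-\infty$ in probability whenever $N=o(T)$ and $|\theta-\theta'|$ is of order $T^{-1/2}$. This holds even for $\rho=1$. The central limit theorem of [8, Theorem 3] therefore has no counterpart for these filters.

### 3.2 Correlated sampling for almost all pairs of sets

Part 1 of Theorem 1 rests on a combinatorial result. For each non-empty $S\subseteq1{:}N$, let $A(S)$ and $A'(S)$ be uniformly distributed on $S$. All these variables live on one probability space with law $P$, and their joint distribution is arbitrary. Put
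$$\nu(S,S')=P\{A(S)\ne A'(S'),\text{ and at least one of them lies in }S\cap S'\}.$$

**Proposition 2.** *Let $(S,S')$ be uniformly distributed, under $\mathbb P$, among the pairs with $|S\cap S'|=n\ge1$, $|S\setminus S'|=k$ and $|S'\setminus S|=k'$. Let $d=k+k'\ge1$.*

1. *For every $\delta\in(0,1)$ there are $\eta,c>0$ such that $d\le\eta n$ implies*
$$\mathbb P\{\nu(S,S')<(1-\delta)d/n\}\le e^{-cd}.$$
2. *For every $\eta>0$ there are $c,C>0$ such that $\eta n\le d\le3n$ implies*
$$\mathbb P\{\nu(S,S')<c\}\le Ce^{-cn}.$$

The minimum-priority rule has $\nu=d/(n+d)$, so Part 1 is asymptotically sharp. When $k=k'$, a maximal coupling disagrees with probability only about $d/(2n)$, because it pairs $S\setminus S'$ with $S'\setminus S$. Proposition 2 shows that a rule which sees one set at a time almost never achieves this saving. Each discrepancy spreads to particles on which the filters had agreed.

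The proof of Theorem 1 shows that $d/n$ consequently grows by a fixed factor greater than one per generation until it is of order one.

## 4 Lower bounds for the chain

### 4.1 The integrated autocorrelation time

Let $v$ be the posterior variance of $\theta$, and let $(\vartheta_j)$ be the parameter sequence of the stationary CPM chain. Its integrated autocorrelation time is
$$\mathrm{IF}=\lim_{n\to\infty}\frac1{nv}\mathbb V\Big(\sum_{j=1}^n\vartheta_j\Big)\in[0,\infty].$$
An iteration uses $NT$ particle updates, so we measure the cost of an effective sample by $NT(1+\mathrm{IF})$.

**Theorem 3.** *Let Assumptions 1–3 hold with $\varepsilon<1/2$, and use a scheme of type (M) or (S). Suppose that, for some $D\ge1$, we have $v\ge1/(DT)$ and the fourth central moment of $\pi$ is at most $D^2v^2$. Then, for every $N$, every proposal density $q$ and $K=K_\rho$ with any $\rho\in[0,1]$,*
$$1+\mathrm{IF}\ge\frac cD\min\{T,e^{cT/N}\},\qquad NT(1+\mathrm{IF})\ge\frac cD\,T^2,$$
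*where $c>0$ depends only on $(a,\beta,\gamma,\varepsilon)$.*

*Conversely, under (M), the choices $\rho=0$, $N=T$ and $q(\theta,\cdot)=\pi$ give $\mathrm{IF}\le8e^{2/(a\beta)}$.*

The optimal cost over this class is thus of exact order $T^2$. At $N=\sqrt T$, the scaling recommended in [8] for random effects models, the cost is at least of order $T^{5/2}$.

### 4.2 Arbitrary reversible kernels

One might try to rescue the algorithm with a different update of the inputs, such as the block updates of [22]. The next result covers every kernel allowed in the formulation of [8].

**Theorem 4.** *Let Assumptions 1–3 hold with $\varepsilon<1/2$, and use a scheme of type (M) or (S). Let $K$ be any $m$-reversible kernel, and suppose that $q\le q_{\max}$. For every interval $I\subseteq\Theta$, the stationary acceptance rate $\bar\varrho$ satisfies*
$$\bar\varrho\le2\pi(I^c)+Cq_{\max}\left(T^{-1}+|I|e^{-cT/N}\right),$$
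*where $c,C>0$ depend only on $(a,\beta,\gamma,\varepsilon)$.*

Suppose that $\sqrt T(\theta-\widehat\theta_T)$ is tight under the posterior for some centring $\widehat\theta_T$, and that $q_{\max}=O(\sqrt T)$. This is the setting of [8, Section 4.1] with a bounded increment density. Taking $|I|$ to be a large multiple of $T^{-1/2}$ shows that $\bar\varrho\to0$ whenever $N=o(T)$.

## 5 Examples

### 5.1 A partially observed nonlinear autoregression

On the two-dimensional torus, let
$$X_t=F(X_{t-1})+\sigma U_t \pmod 1,\qquad Y_t=X_t^1+\theta E_t\pmod1,$$
where $\sigma>0$ and the $E_t$ are independent and uniform on $[-1/2,1/2]$. Let $\Theta=[\theta_-,\theta_+]\subset(0,1)$. Suppose that the first coordinate of $F$ is $F_0(x^1)+s\sin(2\pi x^2)$, with $s\ne0$.

The wrapped normal density is bounded above and below, which gives Assumption 1. Two arcs of lengths $\theta$ and $\theta'$ differ on a set of length at least $|\theta-\theta'|$, wherever they are placed. This gives Assumption 2.

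Under $f_\theta(x,\cdot)$, the second coordinate is independent of the first and has bounded density. The values of that coordinate which send $s\sin(2\pi x^2)$ into a given arc of length $\theta$ have measure $O(\sqrt\theta)$. Assumption 3 therefore holds with $\varepsilon=O(\sqrt{\theta_+})$.

For small enough $\theta_+$, Theorem 1 thus applies to every data sequence. The Lipschitz constant of $F$ may be arbitrarily small. Two latent trajectories with common noise then merge rapidly, while two particle filters with common noise separate.

### 5.2 A solvable model and the sharp threshold

On $[0,1)^2$, let
$$\Xi(x,u)=\left(x^2+\Phi(u^1)\bmod 1,\ \Phi(u^2)\right),\tag{1}$$
and suppose that $B_t^\theta$ requires $x^1$ to lie in an arc. Then $a=1$, and Assumption 3 holds with $\varepsilon$ equal to the largest arc length.

First, let $Y_t$ record which of three arcs of lengths $\theta,\theta,1-2\theta$ contains $X_t^1$. Take a uniform prior on $[0.3,0.4]$. Assumptions 1–3 hold with $\beta=0.2$, $\gamma=1$ and $\varepsilon=0.4$.

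If the third arc is observed $n$ times, the posterior is proportional to $\theta^{T-n}(1-2\theta)^n$. For $n/T\in[0.25,0.35]$, its mode stays away from the boundary and its logarithm has curvature of order $T$ throughout $\Theta$. Hence every hypothesis of Theorem 3 holds with constants independent of $T$.

The same dynamics show that two hypotheses of Theorem 1 are needed.

**Proposition 5.** *Consider (1) with $B_t^\theta=\{x:x^1\le\theta\}$ and $\Theta=[\theta_-,\theta_+]\subset(0,1)$, so that Assumptions 1–3 hold with $\varepsilon=\theta_+$. Suppose that either*

1. *$\theta_->1/2$ and the minimum-priority rule is used, or*
2. *multinomial resampling is performed by inversion after sorting the survivors by their second coordinate.*

*Then there are $C$ and $N_0$, depending only on $\Theta$, such that for $N\ge N_0$,*
$$\mathrm{Aff}_1(\theta,\theta')\ge\exp\left\{-C\frac TN\left(|\theta-\theta'|+\frac1N\right)\right\}.$$

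This bound stays away from zero when $N$ is of order $\sqrt T$ and $|\theta-\theta'|$ is of order $T^{-1/2}$. By Part 1, the constant $1/2$ in Theorem 1 cannot be increased. By Part 2, the decoupling below that threshold is due to ignoring the positions.

## 6 Discussion

For the models of Theorem 3, correlating the inputs changes the order of the cost only if resampling is taken outside the classes (M) and (S). A better blind implementation of multinomial resampling cannot replace the sort of [8], and contraction of the latent dynamics does not help.

The results have three limitations. First, the weights are indicators; the experiments in [8] use smooth weights, for which a weighted version of Proposition 2 would be needed. Second, among schemes whose ancestors are not independent and identically distributed, we cover only stratified and systematic resampling. Third, Proposition 5 concerns the affinity at $\rho=1$. It establishes the sharpness of Theorem 1, but it does not bound the autocorrelation time above the threshold. The case $\varepsilon=1/2$ is left open.

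## A Supplementary Material

### A.1 Notation

Fix $\theta,\theta'$ and $\rho$, and put $\Delta=|\theta-\theta'|$. We run one filter with $(\theta,U)$ and one with $(\theta',U')$, where $U\sim m$ and $U'\sim K_\rho(U,\cdot)$. Primes refer to the second filter.

Let $\mathcal G_t$ be generated by the inputs that produce generations $1,\dots,t$ of both filters. It does not contain the resampling inputs $V_t,V'_t$. Statements about generation $t$ are made on the event that neither filter has stopped earlier.

When $t$ is fixed, we write $S,S',X_j,X_j'$ for $S_t,S'_t,X_{t,j},X'_{t,j}$, and define $n,k,k',d$ as in Proposition 2. Put
$$p_t=\mathbb E(d\mid\mathcal G_{t-1})/N,$$
and set $p_{t+1}=0$ if a filter stops at time $t$.

In Sections A.3–A.6, the positive constants $c,C$ depend only on $(a,\beta,\gamma,\varepsilon)$ and may change between occurrences.

We use Chernoff bounds and Hoeffding's inequality, which also applies to sampling without replacement [11]. We also use McDiarmid's inequality [19]: if changing the $j$-th of the independent arguments of $F$ changes its value by at most $c_j$, then
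$$\mathbb P(F\le\mathbb EF-x)\le\exp\Big(-2x^2\Big/\sum_jc_j^2\Big).$$

### A.2 Proof of Proposition 2

Write $R=S\setminus S'$, $R'=S'\setminus S$ and $Z=S\cup S'$. Split $S\cap S'$ uniformly at random into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Add $R$ to the first part to form $Z_1$, and $R'$ to the second to form $Z_2$.

We condition on $(Z_1,Z_2)$ throughout. Then $R$ and $R'$ are independent uniform subsets of $Z_1$ and $Z_2$, of sizes $k$ and $k'$. Moreover, $S=Z\setminus R'$ and $S'=Z\setminus R$.

Take independent copies $R'_1,\dots,R'_M$ and $R_1,\dots,R_{M'}$. In this subsection only, put
$$S_i=Z\setminus R_i',\qquad S'_j=Z\setminus R_j,\qquad A_i=A(S_i),\qquad A_j'=A'(S_j').$$
For any collection of "bad" pairs, two applications of Jensen's inequality give
$$\mathbb P\{\text{every }(S_i,S_j')\text{ is bad}\}\ge\mathb{P}\{(S,S')\text{ is bad}\}^{MM'}.\tag{2}$$
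This is the convexity argument of Kővári, Sós and Turán [16].

*Part 1.* Call a pair bad if $\nu<(1-\delta)d/n$, and let $\sigma=P\{A(S)\in R,\ A'(S')\in R'\}$. The event that exactly one of $A(S)\in R$ and $A'(S')\in R'$ occurs is counted by $\nu$. Hence
$$\nu\ge\frac k{n+k}+\frac{k'}{n+k'}-2\sigma\ge(1-\eta)\frac dn-2\sigma .$$
Take $\eta\le\delta/2$. Since $\sigma\le d/n$, a bad pair satisfies
$$\sigma\ge\frac{\delta d}{4n},\qquad P\{A(S)\ne A'(S')\}=\nu+\sigma\le\frac{2d}n.\tag{3}$$

Fix $M=M'>40/\delta$. Let $O$ be the set of points belonging to at least two of the $R_j$ or at least two of the $R'_i$. Suppose that all $M^2$ pairs are bad and that $|O|\le\delta d/8$. By (3), each event
$$E_{ij}=\{A_i\in R_j\setminus O,\ A_j'\in R'_i\setminus O\}$$
has probability at least $\delta d/(8n)$. These events are disjoint as $i$ varies with $j$ fixed, and as $j$ varies with $i$ fixed.

Comparing both $A_j'$ and $A_1'$ with $A_1$ in (3) gives $P(A'_j\ne A'_1)\le4d/n$. On $E_{ij}$, either $A_j'\ne A_1'$ or $A_1'\in R_i'$. Therefore
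$$M^2\frac{\delta d}{8n}\le\sum_{i,j}P(E_{ij})\le\sum_jP(A_j'\ne A_1')+\sum_iP(A_1'\in R_i')\le\frac{5Md}n,$$
which contradicts the choice of $M$. Thus all pairs can be bad only if $|O|>\delta d/8$.

Expose the $Md$ points of the sets $R_j$ and $R_i'$ one at a time. Each is uniform on at least $n/2$ points, so it repeats an earlier point with conditional probability at most $2M\eta$. For small enough $\eta$,
$$\mathbb P(|O|>\delta d/8)\le2^{Md}(2M\eta)^{\delta d/8}\le e^{-d}.$$
By (2), a pair is bad with probability at most $e^{-d/M^2}$.

*Part 2.* We may assume that $n\ge2$ and, by symmetry, that $k\ge\eta n/2$. The sets $R$ and $R'$ occupy at most $9/10$ of $Z_1$ and $Z_2$. Take $M'=2$ and put $Q=\bigcap_{i\le M}R_i'$.

The mean of $|R_1\setminus R_2|$ is at least $\eta n/20$. Each successive intersection defining $Q$ multiplies the conditional mean size by at most $9/10$. Fix $M$ large enough, depending on $\eta$. Hoeffding's inequality then shows that, outside an event of probability $Ce^{-cn}$,
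$$|R_1\setminus R_2|\ge\eta n/40,\qquad |Q|\le\eta n/320 .$$
Since $|S_1|\le4n$ and $|S_1'|\ge n$, the event $E=\{A_1\in R_1\setminus R_2,\ A_1'\notin Q\}$ then has $P$-probability at least $\eta/320$.

We claim that, on $E$, the event defining $\nu(S_i,S'_j)$ occurs for some $(i,j)$. Otherwise, for every $(i,j)$, either $A_i=A_j'$, or both $A_i\in R_j$ and $A_j'\in R_i'$. Put $x=A_1\in Z_1$.

- The pair $(1,2)$ gives $A_2'=x$, since $x\notin R_2$.
- Each pair $(i,2)$ then gives $A_i=x$, since $x\notin R'_i$.
- Each pair $(i,1)$ then gives $A_1'\in R_i'$, since $x\notin S_1'$.

Thus $A_1'\in Q$, a contradiction. Consequently some pair has $\nu\ge\eta/(640M)$. Apply (2), calling a pair bad when $\nu<\eta/(640M)$. ∎

### A.3 Preliminary lemmas

**Lemma 6.** *For $F,F'\in L^2(m)$ and $\rho\in[0,1]$,*
$$\mathbb E\{F(U)-F'(U')\}^2\ge\tfrac12\mathbb E\{F(U)-F'(U)\}^2.$$

*Proof.* Let $F_\pm=(F\pm F')/2$. The left side equals
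$$2\langle F_+,(I-K_\rho)F_+\rangle+2\langle F_-,(I+K_\rho)F_-\rangle.$$
This is at least $2\|F_-\|^2$, because $0\le K_\rho\le I$ as operators on $L^2(m)$. ∎

By Assumption 2 and Lemma 6, each index survives in exactly one filter with probability at least $\gamma\Delta/2$, conditionally on its ancestors. In particular,
$$p_t\ge\gamma\Delta/2.\tag{4}$$

The next lemma uses the standard martingale factorisation of a particle likelihood estimator; see [7].

**Lemma 7.** *There are non-negative $\mathcal G_t$-measurable variables $\Lambda_t$, with $\mathrm{Aff}_\rho=\mathbb E\prod_{t\le T}\Lambda_t$, such that*
$$\frac{a\min(|S|,|S'|)}N\le\Lambda_t\le\frac1{a\beta},\qquad \alpha_t:=\mathbb E(\Lambda_t\mid\mathcal G_{t-1})\le1-\frac{cp_t}N .$$
*They vanish from the first time that a filter stops.*

*Proof.* Let
$$H_t(x)=\mathbb P_\theta(X_s\in B_s^\theta\text{ for }t<s\le T\mid X_t=x),$$
with $H_T=1$. Let $\bar H_t$ be the average of $H_t$ over the survivors at time $t$, with $\bar H_0=H_0(x_0)$. Define
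$$\zeta_i=\mathbb I\{i\in S_t\}\frac{H_t(X_{t,i})}{\bar H_{t-1}},\qquad \xi_t=\frac1N\sum_{i=1}^N\zeta_i .$$
The product of the $\xi_t$ telescopes to $W_\theta$. Resampling is unbiased, so $\mathbb E(\xi_t\mid\mathcal G_{t-1})=1$.

Assumption 1 gives $\inf H_t\ge a\sup H_t$ and $\beta\inf H_t\le\bar H_{t-1}\le\sup H_t$. Hence $a\le\zeta_i\le1/(a\beta)$ for every survivor. Setting $\Lambda_t=(\xi_t\xi_t')^{1/2}$ proves the pointwise bounds. Moreover,
$$1-\alpha_t=\tfrac12\mathbb E\{(\sqrt{\xi_t}-\sqrt{\xi_t'})^2\mid\mathcal G_{t-1}\}\ge\frac{a\beta}8\,\mathbb E\{(\xi_t-\xi_t')^2\mid\mathcal G_{t-1}\}.$$

Condition also on the ancestors. The variables $\zeta_i-\zeta_i'$ are then independent. Write the variance of each as half its mean squared difference from an independent copy.

If $i\in S\setminus S'$ and the copy fails to survive in the first filter, the difference is at least $a$. The copy fails with probability at least $\beta$. The case $i\in S'\setminus S$ is symmetric. The variance is therefore at least $a^2\beta/2$ times the probability that $i$ survives in exactly one filter. Summing over $i$ proves the bound on $\alpha_t$. ∎

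For bounded $N$, Lemma 7 and (4) already imply both parts of Theorem 1. We may therefore assume below that $N\ge N_0$, for a constant $N_0$ as large as needed.

Fix $t<T$, and put
$$b(x)=f_\theta(x,B^\theta_{t+1}),\qquad b'(x')=f_{\theta'}(x',B_{t+1}^{\theta'}).$$
Let $\chi(x,x')$ be the probability that children of $x$ and $x'$, generated with correlated inputs, both survive. The probability that exactly one survives is
$$e(x,x')=b(x)+b'(x')-2\chi(x,x').$$

Let $\mathcal H=\mathcal G_{t-1}$ under (M). Under (S), let $\mathcal H$ also contain $V_{t-1}$ and $V'_{t-1}$. Let $\mathcal S$ be generated by $\mathcal H$, $S$ and $S'$. The pairs $(X_j,X_j')$ are independent given $\mathcal H$, and remain independent given $\mathcal S$.

An index $j\in S$ lies in one of the two classes $S\cap S'$ and $S\setminus S'$. Call it *$\kappa$-typical for the first filter* if, given $\mathcal H$, its probability of falling in that class was at least $\mathbb P(j\in S\mid\mathcal H)/\kappa$. Define typical indices for the second filter symmetrically.

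**Lemma 8.** *Let $j$ be $\kappa$-typical for the first filter, with $\kappa\le2$, and let $l\ne j$. Whatever correlation is used to define $e$,*
$$\mathbb E\{e(X_j,X_l')\mid\mathcal S\}\ge\mathbb E\{b(X_j)+(1-2\kappa\varepsilon)b'(X_l')\mid\mathcal S\},\tag{5}$$
$$\mathbb E\{e(X_j,X_l')\mid\mathcal S\}\ge(1-2\varepsilon)\beta.\tag{6}$$
*The same statements hold with the filters exchanged.*

*Proof.* Given $\mathcal H$, the law of $X_j$ is a mixture of laws $f_\theta(x,\cdot)$. Its law given $\mathcal S$ is at most $\kappa$ times this mixture conditioned on $B_t^\theta$. By Assumption 3, for every $u$,
$$\mathbb P\{\Xi_\theta(X_j,u)\in B_{t+1}^\theta\mid\mathcal S\}\le\kappa\varepsilon.$$
Integrating over the two inputs gives $\mathbb E\{\chi(X_j,x')\mid\mathcal S\}\le\kappa\varepsilon b'(x')$ for every $x'$. Since $X_j$ and $X_l'$ are conditionally independent, (5) follows. For (6), use $e\ge b'-\chi$. ∎

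### A.4 Proof of Part 1 of Theorem 1

Under (M), the pairs $(X_j,X_j')$ are independent and identically distributed given $\mathcal G_{t-1}$. Define
$$o_t=\mathbb P(1\in S\cap S'\mid\mathcal G_{t-1}),\qquad J_t=p_t/o_t\in[0,\infty],$$
and set $J_{t+1}=0$ if a filter stops at time $t$. Since $o_t+p_t\ge\beta$,
$$J_t\ge p_t\ge\tfrac\beta2\min(J_t,1),\qquad o_t\ge\beta/2\ \text{ if }J_t\le1.\tag{7}$$

Let $\mathcal C$ be generated by $\mathcal G_{t-1}$ and $(n,k,k')$. Given $\mathcal C$, the pair $(S,S')$ is uniform, as required in Proposition 2.

**Lemma 9.** *There are constants $\eta_0,\eta_1,c_1\in(0,1/2]$ and $\lambda>1$ such that the following hold for $t<T$.*

1. *If $J_t\le\eta_0$ and $1\le d\le2\eta_0n$, then $\mathbb P(J_{t+1}\ge\lambda d/n\mid\mathcal C)\ge1-Ce^{-cd}$.*
2. *If $J_t\le\eta_0$, $d=1$ and $n\ge1$, then $\mathbb P(J_{t+1}\ge c_1/N\mid\mathcal C)\ge c_1$.*
3. *If $J_t>\eta_0$, then $\mathbb P(J_{t+1}\ge\eta_1\mid\mathcal G_{t-1})\ge1-Ce^{-cN}$.*

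*Proof.* Let $\omega_{jl}$ be the probability that one pair of resampling inputs selects $j$ in the first filter and $l$ in the second. Because the scheme is blind, $\omega$ depends only on $(S,S')$. We have
$$p_{t+1}=\sum_{j,l}\omega_{jl}\,e(X_j,X_l').$$

Let $\mathcal P$ be an $\mathcal S$-measurable set of pairs $(j,l)$, with total $\omega$-mass $\mu$. Let $e_{\mathcal P}$ be the corresponding part of this sum, and put $s=\min(|S|,|S'|)$. Changing $(X_j,X'_j)$ changes $e_{\mathcal P}$ by at most the mass $c_j$ of the pairs in $\mathcal P$ involving $j$. We have $c_j\le2/s$ and $\sum_jc_j\le2\mu$. McDiarmid's inequality gives
$$\mathbb P\{e_{\mathcal P}\le\mathbb E(e_{\mathcal P}\mid\mathcal S)-x\mu\mid\mathcal S\}\le e^{-x^2\mu s/2}.\tag{8}$$

*Part 1.* Put $g=a(1-2\varepsilon)/2$, and choose $\delta\in(0,1/2)$ so small that
$$\frac{(1-\delta)(1+g-\delta)}{1+2\delta}\ge\lambda:=1+\frac g2 .$$
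Choose $\eta_0$ so small that three conditions hold: Part 1 of Proposition 2 applies with $\eta=2\eta_0$; $2\eta_0\le a\delta$; and $a\{1-2(1+\eta_0)\varepsilon\}\ge g$.

Every index in $S\cap S'$ is $(1+\eta_0)$-typical for both filters. Let $\bar b$ and $\bar b'$ be the conditional means of $b(X_j)$ and $b'(X_j')$ for such an index. Put $b_*=\min(\bar b,\bar b')\ge\beta$. Assumption 1 gives $b\ge a\bar b$ and $b'\ge a\bar b'$ everywhere.

Let $\mathcal P$ consist of the pairs with $j\ne l$ and at least one index in $S\cap S'$. Its mass is $\nu(S,S')$. By (5) and its symmetric version, each of its pairs contributes a conditional mean of at least $(1+g)b_*$. Proposition 2 and (8), with $x=\delta b_*$, show that
$$p_{t+1}\ge(1+g-\delta)(1-\delta)\,b_*\,d/n$$
outside an event of conditional probability $Ce^{-cd}$.

Next, $\sup b\le\bar b/a$, so
$$o_{t+1}\le\frac1{|S|}\sum_{j\in S}b(X_j)\le\frac1n\sum_{j\in S\cap S'}b(X_j)+\frac dn\,\frac{\bar b}a.$$
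By Hoeffding's inequality, this is at most $(1+2\delta)\bar b$ outside an event of probability $e^{-cn}$. The same argument applies to $\bar b'$, so $o_{t+1}\le(1+2\delta)b_*$. Dividing the two bounds proves Part 1.

*Part 2.* By symmetry, suppose that $S\setminus S'=\{j\}$ and $S'\subset S$. The pairs $(j,l)$ have total mass $1/|S|\ge1/N$, and each $l$ is $2$-typical for the second filter.

Put $c_1=(1-2\varepsilon)\beta/2$. The $\omega$-weighted average of $e$ over these pairs lies in $[0,1]$ and has mean at least $2c_1$, by (6). It is therefore at least $c_1$ with probability at least $c_1$. Now use $J_{t+1}\ge p_{t+1}$.

*Part 3.* Suppose first that $\mathbb P(1\in S\setminus S'\mid\mathcal G_{t-1})\ge o_t$. Then the indices in $S\setminus S'$ are $2$-typical for the first filter. Outside an event of probability $Ce^{-cN}$, we have $k\ge\beta N/4$ and $|S'|\ge\beta N/2$.

The pairs with $j\in S\setminus S'$ then have mass at least $\beta/4$, and all of them satisfy $l\ne j$. Equations (6) and (8) give $p_{t+1}\ge c$ outside an event of probability $Ce^{-cN}$. The case with the filters exchanged is identical.

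In the remaining case, the indices in $S\cap S'$ are $2$-typical for both filters. We also have $o_t\ge\beta/2$ and $\eta_0<J_t<2$. Outside an event of probability $Ce^{-cN}$, it follows that $n\ge\beta N/4$ and $\eta_0n/2\le d\le3n$. Part 2 of Proposition 2 gives $\nu\ge c$, and (6) and (8) again give $p_{t+1}\ge c$, with the same bound on the exceptional probability. ∎

We now combine these estimates through a Lyapunov function. Put $z_t=NJ_t$ and
$$G(z)=\begin{cases}1,&z<c_1,\\1-h,&c_1\le z<L,\\L/(2z),&z\ge L.\end{cases}$$
We choose the integer $L$ large, then $h\in(0,1/4)$ small, and finally $N_0$ large. In particular, $L/N_0\le\min(\eta_0,\eta_1)$. The function $G$ is non-increasing.

For $t<T$, define
$$D_t=\mathbb E[\Lambda_t\{G(z_{t+1})-G(z_t)\}\mid\mathcal G_{t-1}].$$
By Lemma 7, $\Lambda_t\le1/(a\beta)$ always, and $\Lambda_t\ge a\beta/4$ when $n\ge\beta N/4$. There are four cases.

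**(i) $L\le z_t\le\eta_0N$.** By (7) and Chernoff bounds, $n$ and $d$ are within any fixed small relative error of $No_t$ and $Np_t$, outside an event of probability $Ce^{-cz_t}$. Part 1 of Lemma 9 then gives $z_{t+1}\ge\sqrt\lambda\,z_t$ and $n\ge\beta N/4$, with the same bound on the exceptional probability. For large enough $L$,
$$D_t\le-cL/z_t+Ce^{-cz_t}\le-1/N.$$

**(ii) $c_1\le z_t<L$.** The binomial variable $d$ has mean in $[\beta c_1/2,L]$. For large $N$, the event $\{d=L,\ n\ge\beta N/4\}$ therefore has probability at least some $c_L>0$.

On this event, Part 1 of Lemma 9 gives $z_{t+1}\ge L$ with probability at least $1/2$, provided $L$ is large. In that case $G(z_{t+1})\le1/2$. For small enough $h$,
$$D_t\le h-\frac{a\beta c_L}{16}\le-h.$$

**(iii) $z_t<c_1$.** Here $Np_t\le1/2$, so $d=1$ with probability at least $Np_t/2$. Given $d=1$, we have $n\ge\beta N/4$ with probability at least $1/2$ for large $N$. The value of $G$ cannot increase. Part 2 of Lemma 9 and (4) give
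$$D_t\le-cNp_t\le-cN\Delta.$$

**(iv) $z_t>\eta_0N$.** Part 3 of Lemma 9 gives
$$D_t\le\frac L{2\eta_1N}+Ce^{-cN}\le\frac CN.$$
In this case, Lemma 7 and (7) also give $\alpha_t\le1-c/N$.

Set $\psi_t=1+\tau G(z_t)$, where $\tau\in(0,1]$ is small enough for the decrease of $\alpha_t$ to dominate $\tau D_t$ in case (iv). Then $1\le\psi_t\le2$, and in all four cases
$$\mathbb E(\Lambda_t\psi_{t+1}\mid\mathcal G_{t-1})=\alpha_t\psi_t+\tau D_t\le\left[1-c\min\{N^{-1},N\Delta\}\right]\psi_t .$$
At the last step, $\alpha_T\le1\le\psi_T$. Iterating gives
$$\mathrm{Aff}_\rho\le2\left[1-c\min\{N^{-1},N\Delta\}\right]^{T-1}.$$
This proves Part 1. ∎

### A.5 Proof of Part 2 of Theorem 1

We show that, for $t<T$,
$$\mathbb E(\Lambda_tp_{t+1}\mid\mathcal H)\ge c\min(1,N\Delta).\tag{9}$$
Lemma 7 then gives
$$\mathbb E(\Lambda_t\Lambda_{t+1}\mid\mathcal G_{t-1})\le1-c\min\{N^{-1},\Delta\},$$
and the result follows by grouping the generations in pairs.

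*The numbers of survivors differ.* Work conditionally on $\mathcal H$, and put $\bar d=\mathbb E(d\mid\mathcal H)\ge\gamma N\Delta/2$. The difference $|S|-|S'|$ is a sum of independent variables with values in $\{-1,0,1\}$. As in Lemma 7, its variance $\sigma^2$ is at least $\beta\bar d/2$.

Subtract an independent copy. The result has second moment $2\sigma^2$ and fourth moment at most $12\sigma^4+8\sigma^2$. By Cauchy–Schwarz, it is non-zero with probability at least $\sigma^2/(3\sigma^2+2)$. Hence
$$\mathbb P(|S|\ne|S'|\mid\mathcal H)\ge c\min(1,\bar d).$$

*Many survivors are typical.* For either filter, the indices are $2$-typical independently, each with probability at least $\beta/2$. Let $\mathcal T$ be the event that both filters have at least $\beta N/4$ such indices. Its complement has probability at most $Ce^{-cN}$, even after conditioning on the outcome at any one index. A union bound therefore gives
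$$\mathbb P(\mathcal T^c,\ d\ge1\mid\mathcal H)\le Ce^{-cN}\min(1,\bar d).$$
For large $N$, the event $\mathcal T\cap\{|S|\ne|S'|\}$ thus has conditional probability at least $c\min(1,N\Delta)$. On this event, $\Lambda_t\ge a\beta/4$. It remains to show that $\mathbb E(p_{t+1}\mid\mathcal S)\ge c$ there.

*A positive fraction of the ancestors differ.* By Lemma 6, applied given $\mathcal G_t$, we lose at most a factor two by taking identical inputs for the next resampling and propagation. Averaged over the offspring index, both filters then invert the same uniform variable $w$ on $[0,1]$.

By symmetry, assume that $s=|S|<s'=|S'|$. The first filter selects its $r$-th survivor when $s'w$ lies in
$$I_r=\big((r-1)s'/s,\ rs'/s\big].$$
The second filter assigns one unit cell $(l-1,l]$ to each of its survivors.

Put $\delta=\beta/24$. We claim that, for all but $3\delta s$ values of $r$, the interval $I_r$ has length at least $\delta$ outside any single unit cell. This is immediate if $s'/s\ge1+\delta$.

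Otherwise, the endpoints $rs'/s$ modulo one cover a regular grid evenly. Its mesh is $\gcd(s,s')/s\le(s'-s)/s<\delta$. At most $3\delta s$ endpoints therefore lie within $\delta$ of an integer. Every other $I_r$ meets two cells in length at least $\delta$ each, which proves the claim.

At least $\beta N/8$ typical survivors $j$ are thus paired with indices $l\ne j$ with probability at least $\delta/N$ each. By (6), $\mathbb E(p_{t+1}\mid\mathcal S)\ge c$, which proves (9). ∎

### A.6 Proofs of Theorems 3 and 4

Both parts of Theorem 1 imply
$$\mathrm{Aff}_\rho(\theta,\theta')\le Ce^{-cT|\theta-\theta'|}+Ce^{-cT/N}.\tag{10}$$

*Proof of Theorem 3.* Let $\mathcal E=\frac12\mathbb E(\vartheta_1-\vartheta_0)^2$ at stationarity. Let $\mu$ be the normalised spectral measure of the centred parameter under the reversible CPM kernel. As in [8, Supplementary Material], Jensen's inequality gives
$$1+\mathrm{IF}=\int\frac2{1-x}\,\mu(dx)\ge\frac{2v}{\mathcal E}.$$

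Put $\varphi(\theta,\theta')=\{\pi(\theta)q(\theta,\theta')\pi(\theta')q(\theta',\theta)\}^{1/2}$. Since $\min(x,y)\le\sqrt{xy}$,
$$\mathcal E\le\frac12\iint(\theta-\theta')^2\varphi(\theta,\theta')\,\mathrm{Aff}_\rho(\theta,\theta')\,d\theta\,d\theta'.$$
Let $\bar\theta$ be the posterior mean. Cauchy–Schwarz gives
$$\iint\varphi\le1,\qquad \iint(\theta-\bar\theta)^2\varphi\le Dv.$$
Use $x^2e^{-cTx}\le C/T^2$ for the first term of (10). For the second, use the symmetry of $\varphi$ and $(\theta-\theta')^2\le2(\theta-\bar\theta)^2+2(\theta'-\bar\theta)^2$. We obtain
$$\frac{\mathcal E}v\le\frac C{T^2v}+CDe^{-cT/N}\le CD\left(T^{-1}+e^{-cT/N}\right).$$
This proves the first inequality. The second follows from $Ne^{cT/N}\ge cT$.

For the converse, the variables $\zeta_i$ in Lemma 7 are conditionally independent under (M), with mean one and maximum at most $1/(a\beta)$. For $N=T$, it follows that
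$$m(W_\theta^2)\le\{1+1/(a\beta N)\}^T\le e^{1/(a\beta)}=:s.$$
With $\rho=0$ and $q(\theta,\cdot)=\pi$, the chain is an independence sampler with importance weight $W$. Let $\varrho$ be its acceptance probability as a function of the current state. Corollary 2 and Proposition 2 in the arXiv version of [9] give
$$\frac1\varrho\le\bar\pi(W)+W,\qquad v\,\mathrm{IF}\le\frac{2\,\bar\pi\{(\theta-\bar\theta)^2/\varrho\}}{\bar\pi(\varrho)}.$$
Hence $\bar\pi\{(\theta-\bar\theta)^2/\varrho\}\le2sv$ and $1/\bar\pi(\varrho)\le2s$. Thus $\mathrm{IF}\le8s^2$. ∎

*Proof of Theorem 4.* At stationarity, accepted moves that start or end outside $I$ have probability at most $2\pi(I^c)$. Put
$$F(u)=\int_I\{\pi(\theta)W_\theta(u)\}^{1/2}\,d\theta.$$
By $\min(x,y)\le\sqrt{xy}$, the remaining accepted moves have probability at most
$$q_{\max}\langle F,KF\rangle_{L^2(m)}\le q_{\max}\|F\|^2_{L^2(m)}.$$
Finally,
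$$\|F\|^2_{L^2(m)}=\iint_{I\times I}\sqrt{\pi(\theta)\pi(\theta')}\,\mathrm{Aff}_1(\theta,\theta')\,d\theta\,d\theta'\le\sup_{\theta\in I}\int_I\mathrm{Aff}_1(\theta,\theta')\,d\theta',$$
by the arithmetic–geometric mean inequality and symmetry. Now apply (10). ∎

### A.7 Proof of Proposition 5

Constants here depend only on $\Theta$. In both cases, the pairs of particles are independent and identically distributed given $\mathcal G_{t-1}$. The functions $H_t$ are constant, so $\xi_t=|S_t|/(N\theta)$, where $|S_t|$ is conditionally binomial with parameters $(N,\theta)$. Also $p_1=\Delta$ and $p_t\ge\Delta$.

Since $\rho=1$, the second coordinates $Z_j$ of generation $t$ are common to both filters. They are independent, uniform, and independent of $\mathcal S$.

For parents with second coordinates $z$ and $z'$, the quantity $e$ is the length of the symmetric difference of two arcs. These have lengths $\theta$ and $\theta'$, and are offset by $z-z'$. Hence $e=\Delta$ if $z=z'$, and $e\le\Delta+2|z-z'|$ in general. For independent uniform $z$ and $z'$,
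$$\mathbb Ee=\theta(1-\theta')+\theta'(1-\theta)\le2(1-\theta_-)\max(\theta,\theta').$$

*Minimum-priority rule.* The two ancestors differ with probability $d/(n+d)$. The conditional mean of this ratio is at most
$$\frac{p_t}{o_t+p_t}\le\frac{p_t}{\max(\theta,\theta')}.$$
Therefore
$$\mathbb E(p_{t+1}\mid\mathcal G_{t-1})\le\Delta+2(1-\theta_-)p_t .$$

*Sorted inversion.* Let $F$ and $F'$ be the empirical distribution functions of the $Z_j$ over $S$ and $S'$. The mean distance between the selected second coordinates is $\int_0^1|F-F'|$.

Given $\mathcal S$, the difference $F(z)-F'(z)$ has mean zero and variance at most $d/(4|S||S'|)$. Both sets have size at least $\theta_-N/2$ outside an event of probability $Ce^{-cN}$. Consequently,
$$\mathbb E(p_{t+1}\mid\mathcal G_{t-1})\le\Delta+C\sqrt{p_t/N}+Ce^{-cN}\le\Delta+\frac{p_t}2+\frac CN .$$

In both cases, we have obtained
$$\mathbb E(p_{t+1}\mid\mathcal G_{t-1})\le\lambda_0p_t+\Delta+C/N\tag{11}$$
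for some $\lambda_0<1$. Splitting according to whether $\xi_t\ge1/2$ also gives
$$1-\alpha_t\le\mathbb E\{(\xi_t-\xi_t')^2\mid\mathcal G_{t-1}\}+Ce^{-cN}\le\frac CN\left(p_t+\frac1N\right).\tag{12}$$

Define a probability $\widetilde{\mathbb P}$ by multiplying the conditional law of generation $t$ by $\Lambda_t/\alpha_t$. Neither filter stops under this probability. Fix $\delta>0$ with $(1+\delta)\lambda_0<1$.

For large $N$, the density $\Lambda_t/\alpha_t$ is bounded by $C$. It is at most $1+\delta$ outside an event of conditional probability $Ce^{-cN}$. Thus (11) implies
$$\widetilde{\mathbb E}p_{t+1}\le(1+\delta)\lambda_0\,\widetilde{\mathbb E}p_t+C(\Delta+1/N).$$
It follows that $\widetilde{\mathbb E}p_t\le C(\Delta+1/N)$ for all $t$. For large $N$, we have $\alpha_t\ge1/2$. Jensen's inequality and (12) now give
$$\mathrm{Aff}_1=\widetilde{\mathbb E}\prod_{t=1}^T\alpha_t\ge\exp\Big\{-2\sum_{t=1}^T\widetilde{\mathbb E}(1-\alpha_t)\Big\}\ge\exp\left\{-C\frac TN\left(\Delta+\frac1N\right)\right\}.$$
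∎

## References

[1] Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society, Series B* **72**, 269–342.

[2] Andrieu, C. and Roberts, G.O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *The Annals of Statistics* **37**, 697–725.

[3] Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R.L. and Sudan, M. (2020). Optimality of correlated sampling strategies. *Theory of Computing* **16**(12), 1–18.

[4] Beh, J., Del Moral, P. and Jasra, A. (2026). Multilevel filtering on manifolds with light Schrödinger bridges. arXiv:2611.22443.

[5] Broder, A.Z. (1997). On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 21–29. IEEE.

[6] Dahlin, J., Lindsten, F., Kronander, J. and Schön, T.B. (2015). Accelerating pseudo-marginal Metropolis–Hastings by correlating auxiliary variables. arXiv:1511.05483.

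[7] Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

[8] Deligiannidis, G., Doucet, A. and Pitt, M.K. (2018). The correlated pseudo-marginal method. *Journal of the Royal Statistical Society, Series B* **80**, 839–870. arXiv:1511.04992.

[9] Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? *The Annals of Applied Probability* **28**, 2309–2334. arXiv:1606.08373.

[10] Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society, Series B* **77**, 509–579.

[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

[12] Jacob, P.E., Lindsten, F. and Schön, T.B. (2016). Coupling of particle filters. arXiv:1606.01156.

[13] Jasra, A., Kamatani, K., Law, K.J.H. and Zhou, Y. (2017). Multilevel particle filters. *SIAM Journal on Numerical Analysis* **55**, 3068–3096.

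[14] Jasra, A., Singh, S.S., Martin, J.S. and McCoy, E. (2012). Filtering via approximate Bayesian computation. *Statistics and Computing* **22**, 1223–1237.

[15] Jasra, A. and Yu, F. (2018). Central limit theorems for coupled particle filters. arXiv:1810.04900.

[16] Kővári, T., Sós, V.T. and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum* **3**, 50–57.

[17] Lee, A. (2008). Towards smooth particle filters for likelihood estimation with multivariate latent variables. M.Sc. thesis, University of British Columbia.

[18] Malik, S. and Pitt, M.K. (2011). Particle filters for continuous likelihood evaluation and maximisation. *Journal of Econometrics* **165**, 190–209.

[19] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

[20] Sen, D., Thiery, A.H. and Jasra, A. (2016). On coupling particle filter trajectories. arXiv:1606.01016.

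[21] Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal Metropolis–Hastings algorithms. arXiv:2411.10785.

[22] Tran, M.-N., Kohn, R., Quiroz, M. and Villani, M. (2016). The block pseudo-marginal sampler. arXiv:1603.02485.
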